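# Exact Bounds on the Weight Between Sparsity and Rank in Lifted Phase Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the semidefinite program that recovers $L$ sparse signals of length $N$ from $M$ sensors with unknown phases by minimizing the trace plus $\lambda$ times the $\ell_1$ norm. Bilen, Puy, Gribonval and Daudet described the successful values of $\lambda$ through auxiliary programs that must be solved numerically for each instance. We compute these bounds asymptotically for complex Gaussian sensors in the compressive regime. Let $\kappa$ be the effective sparsity. For every fixed $L\ge2$, recovery has a sharp threshold at $M=\kappa^2\log(N/M)$. Above it, $\lambda$ has no upper bound, and its lower bound is given by a deterministic $L\times L$ problem. For a large number of nearly orthogonal signals, the threshold drops to $M=(4/\pi)\kappa^2$ and a finite upper bound on $\lambda$ appears.

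## I. Introduction

In compressed sensing, a $K$-sparse vector of $\mathbb C^N$ is reconstructed from its inner products with known vectors $m_1,\dots,m_M$, where $M\ll N$ [1]. If only the magnitudes of these products are recorded, the problem can be made linear by lifting the vector to a positive semidefinite matrix of rank one. PhaseLift minimizes the trace of this matrix [2]. Quadratic basis pursuit adds its entrywise $\ell_1$ norm to exploit sparsity [3].

Phase calibration extends this model to $L$ signals $x_1,\dots,x_L$, each $K$-sparse, observed by the same sensors [4], [5]. Write $'$ for the conjugate transpose and put $y_{i\ell}=m_i'x_\ell$. Sensor $i$ reports $e^{j\vartheta_i}y_{i\ell}$ with $\vartheta_i$ unknown, so the products $y_{ik}\bar y_{i\ell}$ are known. Stack the signals into $x\in\mathbb C^{LN}$. The matrix $X=xx'$ is estimated by

$$
\textbf{Phase-Cal:}\qquad \min_{Z\succeq0}\ \operatorname{Tr}Z+\lambda\|Z\|_1\quad\text{subject to}\quad m_i'Z_{k\ell}m_i=y_{ik}\bar y_{i\ell}\ \text{ for all } i,k,\ell,
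$$

where $Z_{k\ell}$ are the $N\times N$ blocks of $Z$. The value $\lambda=\infty$ means that only $\|Z\|_1$ is minimized.

Let $\mathcal I\subset[0,\infty]$ be the set of weights for which $X$ is the unique minimizer. It is an interval, because the objective at an intermediate weight is a positive combination of the objectives at two surrounding weights. Denote its ends by $\lambda_{\rm low}$ and $\lambda_{\rm up}$.

The main theorem of Bilen *et al.* [4] expresses these ends through auxiliary programs as large as Phase-Cal itself. It does not predict their values, or the number of sensors needed for $\mathcal I$ to be nonempty. The simulations in [4] suggest that $\lambda_{\rm up}=\infty$ almost always, and the trace was accordingly dropped in [5]. The experiments in [5] also show that the benefit of additional signals saturates.

The closest theoretical work treats one real signal of unit norm. Li and Voroninski [6] prove recovery from $O(K\|x\|_1^2\log N)$ measurements, and prove that flat signals need order $K^2/\log^2N$. General lower bounds for combinations of norms appear in [7], [8]. Other estimators for blind calibration are studied in [9], [10]. We know of no earlier sharp threshold, or formula for the ends of $\mathcal I$, for Phase-Cal with several signals.

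This paper obtains both for Gaussian sensors. Section II treats fixed $L\ge2$ and proves that the trace can then be dropped. Section III shows that this conclusion fails when $L$ is large. The proofs do not use the criterion of [4].

Several ideas come from earlier work. Rank-deficient data impose hidden linear constraints on a semidefinite program, as discussed in [11]; here they are the linearized calibration equations of [9]. Applying a null space property to each column of a lifted matrix, and using a projector as a feasible point, appear in [12]. Thresholded Gram matrices and the scale $\sqrt{M/\log(N/M)}$ are familiar from sparse principal component analysis [13]–[15].

## II. A Formula for the Bounds on $\lambda$

The $m_i$ are independent standard complex Gaussian vectors. The signals are deterministic and normalized by $\|x\|_2=1$. Define

$$
s_k=\|x_k\|_2,\quad \Gamma_{k\ell}=x_\ell'x_k,\quad \kappa=\Big(\frac{\|x\|_1}{\sum_ks_k}\Big)^2\le K,\quad \theta=\sqrt{\log\frac NM},\quad \sigma=\frac{\sqrt M}{\theta}.
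$$

We write $\|\cdot\|$ for the operator norm. Throughout, $N\to\infty$ and, for some fixed $\delta>0$,

$$
\frac NM\to\infty,\quad \log N=M^{o(1)},\quad L^2K\le M^{1-\delta},\quad \|x\|_1\ge LM^\delta,\quad \|\Gamma\|\le1-\delta. \tag{A}
$$

Since $\operatorname{Tr}\Gamma=1$, the last condition says that the signals are not all nearly collinear. For fixed $L$, the two conditions before it leave a wide margin around the transition, which occurs at $\kappa=M^{1/2-o(1)}$. "With high probability" (w.h.p.) means with probability tending to one, and $\tilde O$ hides a factor $M^{o(1)}$.

For an $L\times L$ matrix $S\succeq0$ of trace one and for $\nu\ge0$, let

$$
\Phi(\nu)=\min_{Q\succeq0}\Big\{\nu(\operatorname{Tr}Q-1)+\sum_{k,\ell}\sqrt{S_{kk}S_{\ell\ell}+|S_{k\ell}-Q_{k\ell}|^2}\Big\}. \tag{1}
$$

This function is concave, with $\Phi(0)=(\sum_k\sqrt{S_{kk}})^2$ and $\Phi(\nu)\ge\Phi(0)-\nu$. The choices $Q=S$ and $Q=0$ show that $\Phi(\nu)\le\Phi(0)$ and $\Phi(\nu)\to-\infty$. Hence $\Phi$ takes each value below $\Phi(0)$ exactly once.

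**Theorem 1.** *Assume* (A) *with $L\ge2$ fixed. Suppose that $\Gamma\to S$, where $S$ has positive diagonal, and that $\|x\|_1^2/\sigma\to\tau\in[0,\infty]$.*

1. *If $\tau>\Phi(0)$, that is, $\lim\kappa^2\log(N/M)/M>1$, then w.h.p. $\mathcal I$ is empty.*
2. *If $\tau<\Phi(0)$, then w.h.p. $\infty\in\mathcal I$ and*
$$
\lambda_{\rm low}=\frac{1+o(1)}{\nu_*}\sqrt{\frac{\log(N/M)}{M}},\qquad\text{where }\Phi(\nu_*)=\tau .
$$

The proof rests on five lemmas, all valid under (A) even when $L$ grows. They use the following standard facts.

**F1 (hypercontractivity [16]).** If $\varphi=\sum_d\varphi_d$ is the Hermite expansion of a function of Gaussian variables, then $\sum_du^d\|\varphi_d\|_{L^2}^2\le\|\varphi\|_{L^{1+u}}^2$ for $0\le u\le1$. A polynomial $f$ of degree $d$ satisfies $\|f\|_{L^r}\le(r-1)^{d/2}\|f\|_{L^2}$ for $r\ge2$. Taking $r$ of order $\log N$, any $N^{O(1)}$ such polynomials are w.h.p. simultaneously $O(\log^{d/2}N)$ times their $L^2$ norms. In particular, averages $M^{-1}\sum_if(m_i)$ lie within $\tilde O(M^{-1/2})\|f\|_{L^2}$ of their means.

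**F2 (Gaussian concentration [17]).** For locally Lipschitz $f$ and $r\ge2$, $\|f-\mathbb Ef\|_{L^r}\lesssim\sqrt r\,\|\nabla f\|_{L^r}$.

**F3 (Mendelson's small ball bound [18, Prop. 5.1]).** Let $\xi_i$ be i.i.d. real random vectors with $\mathbb P(|\langle\xi_1,h\rangle|\ge2u)\ge p_0$ for all $h\in T$. Let $\mathcal W=\mathbb E\sup_{h\in T}\langle M^{-1/2}\sum_i\varepsilon_i\xi_i,h\rangle$, with independent random signs $\varepsilon_i$. With probability at least $1-e^{-t^2/2}$,
$$
\inf_{h\in T}\Big(\sum_{i\le M}\langle\xi_i,h\rangle^2\Big)^{1/2}\ge up_0\sqrt M-2\mathcal W-ut .
$$

**F4 (Grothendieck factorization [19]).** For a real matrix $R$, let $\|R\|_{\infty\to1}$ be the maximum of $u^TRv$ over sign vectors. There are probability vectors $\pi,\tilde\pi$ such that, for all $u,v$,
$$
|u^TRv|\le2\|R\|_{\infty\to1}\Big(\sum_p\pi_pu_p^2\Big)^{1/2}\Big(\sum_q\tilde\pi_qv_q^2\Big)^{1/2}.
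$$

We also use Wick's formula $\mathbb E[(m'Bm)mm']=(\operatorname{Tr}B)I+B$.

For $h\in\mathbb C^{LN}$ put $\eta_i(h)=(m_i'h_\ell)_{\ell\le L}$ and $y_i=\eta_i(x)$. Define

$$
V=\{h\perp x:\ \eta_i(h)\in\mathbb Cy_i\text{ for all }i\},\qquad \mathcal C=\{C\succeq0:\ \operatorname{range}C\subset V\}.
$$

**Lemma 1.** *Every feasible $Z$ has the form*
$$
Z=\alpha xx'+xb'+bx'+C,\qquad \alpha\ge0,\ b\in V,\ C\in\mathcal C. \tag{2}
$$
*Moreover, w.h.p. $\|h\|_2\le\beta\|h\|_1$ for all $h\in V$, where $\beta=O\big(\sqrt{\log(LN/M)/M}\big)$.*

*Proof of Lemma 1.* Write $Z=\sum zz'$. The constraints read $\sum_z\eta_i(z)\eta_i(z)'=y_iy_i'$, which forces $\eta_i(z)\in\mathbb Cy_i$. Thus each $z$ lies in $\mathbb Cx\oplus V$, and expanding gives (2).

Given $m_i$, let $\gamma_i$ be a standard complex Gaussian vector in $y_i^\perp\subset\mathbb C^L$, and set $\xi_i=\gamma_i\otimes m_i$. Then $\xi_i'h=\gamma_i'\eta_i(h)$ vanishes on $V$. Fix a unit vector $h\perp x$ and drop the index $i$. Given $m$, the variable $\xi'h$ is complex Gaussian with variance
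$$J=\|\eta(h)\|_2^2-|y'\eta(h)|^2/\|y\|_2^2 .$$
Let $\mathsf X,\mathsf H$ be the $N\times L$ matrices with columns $x_\ell,h_\ell$. Wick's formula and $x'h=0$ give
$$
\mathbb E\,\|y\|_2^2J=1+\|\mathsf X'\mathsf H\|_F^2-\|\mathsf H\mathsf X'\|_F^2\ge1-\|\Gamma\|\ge\delta .
$$
Both $\|y\|_2^2$ and $\|\eta(h)\|_2^2$ are convex combinations of standard exponential variables. Hence $\mathbb E\|y\|_2^4J\le6$ and $\mathbb EJ^2\le2$, and Cauchy–Schwarz gives $\mathbb EJ\ge\delta^2/6$. By the Paley–Zygmund inequality, $\operatorname{Re}\xi'h$ satisfies the hypothesis of F3 with $u,p_0$ depending only on $\delta$.

Let $r=\log(LN/M)\to\infty$ and $\beta=A_0\sqrt{r/M}$, and let $T$ be the set of unit vectors $h\perp x$ with $\|h\|_1\le1/\beta$. Given the $m_i$ and the signs, coordinate $(\ell,p)$ of $M^{-1/2}\sum\varepsilon_i\xi_i$ is Gaussian with variance at most $M^{-1}\sum_i|m_{ip}|^2$. Its $L^r$ norm is therefore $O(\sqrt r)$. On $T$, interpolation gives $\|h\|_{r/(r-1)}\le\beta^{-1+2/r}$. By Hölder's inequality, for large $N$,
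$$
\mathcal W\lesssim\sqrt r\,\beta^{-1}(LN\beta^2)^{1/r}\lesssim\sqrt M/A_0 .
$$
For a large constant $A_0$, F3 with $t=M^{1/4}$ shows that w.h.p. $T\cap V=\emptyset$. ∎

Let $U\subset\{1,\dots,N\}$ be the union of the supports of the signals, so that $|U|\le LK$. Call a matrix position $((k,p),(\ell,q))$ *regular* if $p,q\notin U$ and $p\ne q$.

**Corollary 1.** *W.h.p. every $C\in\mathcal C$ satisfies $\|C\|_F\le\beta^2\|C\|_1$, and its irregular entries have total modulus $\tilde O(M^{-\delta/2})\|C\|_1$.*

Indeed, any $d$ coordinates of $h\in V$ have total modulus at most $\beta\sqrt d\,\|h\|_1$. Applied to the columns of the Hermitian matrix $C$, this bounds the irregular part by $3\beta L\sqrt K\|C\|_1$. For the first claim, Minkowski's inequality gives, with sums over the columns $h$ of $C$,
$$\|C\|_F\le\beta\Big(\sum\|h\|_1^2\Big)^{1/2}\le\beta\sum\|h\|_2\le\beta^2\|C\|_1 .$$

From now on put $\mu=1/\lambda$ and $f_\mu(Z)=\mu\operatorname{Tr}Z+\|Z\|_1$. Thus $f_\mu(X)=\mu+\|x\|_1^2$.

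**Lemma 2.** *Fix $0<t<1$. On the event of Lemma 1 and for large $N$, $X$ is the unique minimizer of $f_\mu$ whenever there is a Hermitian $Y$ such that $\operatorname{Tr}(YZ)$ is constant on the feasible set and*

- **C1:** $x'Yx\ge\mu+\|x\|_1^2$;
- **C2:** $|x'Yb|\le t\|x\|_1\|b\|_1$ *for all $b\in V$;*
- **C3:** $\operatorname{Tr}(YC)\le\mu\operatorname{Tr}C+t\|C\|_1$ *for all $C\in\mathcal C$.*

*Proof of Lemma 2.* Put $\rho=1-2\beta\sqrt{LK}\to1$. Splitting along the support of $x$ gives
$$\|\zeta x+h\|_1\ge|\zeta|\|x\|_1+\rho\|h\|_1\qquad(\zeta\in\mathbb C,\ h\in V).$$
Apply this to the columns of $Z=x(\alpha x+b)'+(bx'+C)$, then to $\alpha x+b$ and to the columns of $xb'+C$. With $\mathcal E=2\|x\|_1\|b\|_1+\|C\|_1$ we get $\|Z\|_1\ge\alpha\|x\|_1^2+\rho^2\mathcal E$. Hence
$$
f_\mu(Z)-f_\mu(X)\ge(\alpha-1)(\mu+\|x\|_1^2)+\mu\operatorname{Tr}C+\rho^2\mathcal E .
$$
If $\alpha\ge1$, this is positive unless $Z=X$. If $\alpha<1$, then C1–C3 and $\operatorname{Tr}(YZ)=x'Yx$ give
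$$
0<(1-\alpha)(\mu+\|x\|_1^2)\le2\operatorname{Re}x'Yb+\operatorname{Tr}(YC)\le\mu\operatorname{Tr}C+t\mathcal E .
$$
So $\mathcal E>0$ and $f_\mu(Z)-f_\mu(X)\ge(\rho^2-t)\mathcal E>0$. ∎

Our certificates have the form
$$
Y_{k\ell}=\frac1M\sum_i\big[c_{k\ell}+w_{k\ell}(y_{ik}\bar y_{i\ell}-\Gamma_{k\ell})\big]m_im_i', \tag{3}
$$
where $c$ is Hermitian, $w$ is real symmetric, and both are deterministic. For such $Y$, $\operatorname{Tr}(YZ)$ is constant on the feasible set. Let $Y^\flat$ be $Y$ with its irregular entries set to zero.

**Lemma 3.** *Suppose $\max_{k,\ell}(|c_{k\ell}|+s_ks_\ell|w_{k\ell}|)=O(\sqrt M)$. Then w.h.p.* C2 *holds with $t=o(1)$ and, uniformly over $C\in\mathcal C$,*
$$
x'Yx=\operatorname{Tr}(c\Gamma)+\sum_{k,\ell}w_{k\ell}s_k^2s_\ell^2+\tilde O(L),
$$
$$
\operatorname{Tr}(YC)=\operatorname{Tr}((c\otimes I)C)+\operatorname{Tr}(Y^\flat C)+o(\|C\|_1).
$$

*Proof of Lemma 3.* Wick's formula gives $\mathbb EY=c\otimes I+Y^1$, where $Y^1_{k\ell}=w_{k\ell}x_kx_\ell'$. Both terms vanish at regular positions, and $\|c\|+\|Y^1\|_F=O(L\sqrt M)$. Let $Y^0=Y-\mathbb EY$. By F1, the entries of $Y^0$ are $\tilde O(1)$, those of $Y^0x$ are $\tilde O(\sqrt L)$, and $x'Y^0x=\tilde O(L)$. This proves the first formula. Next,
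$$
|x'Yb|\le\big(\beta\|\mathbb EY\|+\tilde O(\sqrt L)\big)\|b\|_1=\tilde O(L)\|b\|_1=o(\|x\|_1)\|b\|_1 .
$$
Finally, Corollary 1 shows that $|\operatorname{Tr}(Y^1C)|=\tilde O(L/\sqrt M)\|C\|_1$ and that the irregular entries of $Y^0$ contribute $\tilde O(M^{-\delta/2})\|C\|_1$. ∎

We turn to the construction of feasible matrices that compete with $X$. Let $a_p=(\bar m_{ip})_{i\le M}$, and let $H$ be the matrix with columns $a_p$, $p\notin U$. It has $n=(1-o(1))N$ columns and is independent of the $y_i$.

Below, $g$ denotes a standard complex Gaussian variable. Call $\psi:\mathbb C\to\mathbb C$ *admissible* if $\psi(g)\in L^2$, $\psi(e^{j\vartheta}z)=e^{j\vartheta}\psi(z)$ for all $\vartheta,z$, and $\mathbb E\psi(g)\bar g=0$. Such a function has no Hermite component of degree below three. If $g,\tilde g$ are jointly circular standard Gaussians with correlation $\varrho$, then rotating $\tilde g$ to make $\varrho\ge0$ and using Mehler's formula gives
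$$
\big|\mathbb E\,\psi(g)\overline{\psi(\tilde g)}\big|=\sum_{d\ge3}|\varrho|^d\|\psi_d\|_{L^2}^2. \tag{4}
$$

The next lemma supplies the exact constant in the failure results. It separates a kernel into its linear part and a remainder as in [20], samples a cut norm in the spirit of [21], and removes rows by factorization as in [22].

**Lemma 4.** *Fix $\epsilon\in(0,1)$. Let $D$ be a deterministic diagonal matrix with $\|D\|_F^2=M$ and $\|D\|\le\log^2N$. There is a random $n\times n$ matrix $W$ such that, uniformly in $D$,*
$$
\mathbb E\|W\|=o(n/\theta),\qquad \mathbb E\Big(\|H'DH+W\|_1-\frac{n^2\sigma}{1-\epsilon}\Big)_+=o(n^2\sigma).
$$

*Proof of Lemma 4.* Put $t=(1-\epsilon)\theta$ and
$$
\varphi(z)=\frac{(z/|z|)\,\mathbf 1_{|z|>t}}{\mathbb E[|g|\mathbf 1_{|g|>t}]},\qquad \psi(z)=\varphi(z)-z,\qquad \Psi(a,b)=\|D'a\|_2\,\psi\Big(\frac{a'Db}{\|D'a\|_2}\Big).
$$
The function $\psi$ is admissible, and $\psi_d=\varphi_d$ for $d\ge3$. Since $\mathbb P(|g|>t)=e^{-t^2}$,
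$$
\|\varphi\|_{L^r}\le t^{-1}e^{t^2(1-1/r)}\qquad(r\ge1). \tag{5}
$$

*Step 1: the integral operator.* Let $\|\Psi\|_{\rm op}$ be the norm of the operator with kernel $\Psi$ on Gaussian $L^2(\mathbb C^M)$. Put $\mathcal K(a,\tilde a)=\mathbb E_b\Psi(a,b)\overline{\Psi(\tilde a,b)}$, so that $\|\Psi\|_{\rm op}^4\le\mathbb E|\mathcal K|^2$. Formula (4) applies with
$$|\varrho|=\frac{|a'DD'\tilde a|}{\|D'a\|_2\|D'\tilde a\|_2}.$$
Given $a$, the variable $a'DD'\tilde a/\|D'a\|_2$ is Gaussian with variance at most $\|D\|^2$. Also, $\|D'a\|_2$ is $\|D\|$-Lipschitz with second moment $M$. So outside an event of probability $O(\exp(-M^{0.05}))$, both squared norms lie in $[M/2,2M]$ and $|\varrho|\le M^{-0.45}$. There, F1 with $u=t^{-2}$ and (5) give
$$
|\mathcal K|\le2M(t^2|\varrho|)^3\sum_dt^{-2d}\|\varphi_d\|_{L^2}^2\le2M(t^2|\varrho|)^3e^2t^{-2}=\tilde O(M^{-0.35}).
$$
On the exceptional event $|\mathcal K|\le N\|D'a\|_2\|D'\tilde a\|_2$. Its contribution is negligible by Cauchy–Schwarz, since $\log N=M^{o(1)}$. Thus $\|\Psi\|_{\rm op}\le M^{-1/6}$ for large $N$.

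*Step 2: sampling.* Let $\Psi_0$ be the real or imaginary part of $\Psi$. Its operator and $L^2$ norms do not exceed those of $\Psi$. Take independent Gaussian samples $(a_p)$ and $(b_q)$, each of size $n$. Symmetrization in the $a_p$ and the contraction principle give, with $v$ ranging over sign vectors,
$$
\mathbb E\max_v\sum_p\Big|\sum_qv_q\Psi_0(a_p,b_q)\Big|\le n\,\mathbb E\max_v\mathbb E_a\Big|\sum_qv_q\Psi_0(a,b_q)\Big|+2\sum_q\mathbb E\Big|\sum_p\varepsilon_p\Psi_0(a_p,b_q)\Big| .
$$
The last term is at most $2n^{3/2}\|\Psi\|_{L^2}$. The maximum on the right equals $\sup_{|u|\le1}\sum_q|\mathbb E_au(a)\Psi_0(a,b_q)|$. The same argument in the $b_q$ bounds its mean by $n\|\Psi\|_{\rm op}+2\sqrt n\|\Psi\|_{L^2}$.

Now let $R_{pq}=\Psi(a_p,a_q)$ for $p\ne q$, and $R_{pp}=0$. The matrix $R$ is four times the average of its restrictions to $A\times A^c$ over all index sets $A$. Each restriction involves two independent samples. By (5), $\|\Psi\|_{L^2}^2\le Me^{t^2}\le Ne^{-\epsilon\theta^2}$. Hence
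$$
\mathbb E\|\operatorname{Re}R\|_{\infty\to1}+\mathbb E\|\operatorname{Im}R\|_{\infty\to1}\lesssim n^2\big(M^{-1/6}+e^{-\epsilon\theta^2/2}\big)=o(n^2\theta^{-5}).
$$

*Step 3: the operator norm.* Apply F4 to $\operatorname{Re}R$ and $\operatorname{Im}R$. Obtain $W$ from $R$ by setting to zero each row or column whose weight exceeds $\theta^4/n$ in either factorization. At most $2n/\theta^4$ rows and $2n/\theta^4$ columns are affected. By F4,
$$\mathbb E\|W\|\le(2\theta^4/n)\,o(n^2\theta^{-5})=o(n/\theta).$$

*Step 4: the $\ell_1$ norm.* On the diagonal and in the affected rows and columns, $H'DH+W$ agrees with $H'DH$. There are $O(n^2/\theta^4)$ such positions, and $\mathbb E\|H'DH\|_F^2\le n^2M+nM^2$. By Cauchy–Schwarz they contribute $O(n^2\sqrt M/\theta^2)=o(n^2\sigma)$ in expectation.

Every other entry equals $\|D'a_p\|_2\,\varphi(g_{pq})$, where, given $a_p$, the $g_{pq}$ with $q\ne p$ are independent standard Gaussians. By (5), $\sum_{q\neq p}|\varphi(g_{pq})|$ has conditional mean at most $n/t$ and standard deviation at most $\sqrt n\,e^{t^2/2}/t=o(n/t)$. Finally, $\mathbb E\big|\|D'a_p\|_2-\sqrt M\big|\le\|D\|=o(\sqrt M)$. Summing over $p$ proves the claim. ∎

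Let $H^+=H'(HH')^{-1}$ and $P=I-H^+H$. Matrices indexed by coordinates outside $U$ are extended by zero. Define
$$
Z^0_{k\ell}=H^+\operatorname{Diag}(y_{ik}\bar y_{i\ell})_i\,(H^+)' .
$$
Since $HH^+=I$ and $HP=0$, the matrix $Z^0$ is feasible, and so is $Z^0+(I\otimes P)T(I\otimes P)$ for every $T\succeq0$. W.h.p. $\|HH'/n-I\|\lesssim\sqrt{M/N}$ [23], and then $\|H^+-H'/n\|\lesssim\sqrt M/N$. Using $\|\cdot\|_1\le n\|\cdot\|_F$, we obtain w.h.p., for all $D$,
$$
\operatorname{Tr}Z^0\lesssim M/N,\qquad \big\|H^+D(H^+)'-H'DH/n^2\big\|_1\lesssim\sqrt{M/N}\,\|D\|_F. \tag{6}
$$

**Lemma 5.** *Let $Q\succeq0$ be a deterministic $L\times L$ matrix. Put $e_{k\ell}=(s_k^2s_\ell^2+|\Gamma_{k\ell}-Q_{k\ell}|^2)^{1/2}$ and $\Delta=\sum_{k,\ell} e_{k\ell}$. W.h.p. there is a feasible $Z$ with*
$$
\|Z\|_1\le(1+o(1))\sigma\Delta,\qquad \operatorname{Tr}Z\le\operatorname{Tr}Q+o(\Delta).
$$

*Proof of Lemma 5.* Let $D_{k\ell}=\operatorname{Diag}(y_{ik}\bar y_{i\ell}-Q_{k\ell})_i$. Its diagonal entries have second moment $e_{k\ell}^2$. By F1, w.h.p. and for all $k,\ell$, $\|D_{k\ell}\|_F=(1+o(1))\sqrt Me_{k\ell}$ and $\|D_{k\ell}\|\lesssim e_{k\ell}\log N$.

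Condition on the $y_i$, apply Lemma 4 to each normalized $D_{k\ell}$, sum, and use Markov's inequality. Letting $\epsilon\to0$ slowly gives a block matrix $W$ with
$$
\sum_{k,\ell}\|W_{k\ell}\|=o(n\Delta/\theta),\qquad \sum_{k,\ell}\|H'D_{k\ell}H+W_{k\ell}\|_1\le(1+o(1))n^2\sigma\Delta .
$$
The block matrix $[H'D_{k\ell}H]$ is Hermitian, so we may replace $W$ by its Hermitian part. Put $t_k=\sum_\ell\|W_{k\ell}\|$. Then $\tilde W=W+\operatorname{Diag}(t_k)\otimes I$ is positive semidefinite by block diagonal dominance. Therefore
$$
Z_{k\ell}=Z^0_{k\ell}+Q_{k\ell}P/n+P\tilde W_{k\ell}P/n^2
$$
is feasible. The trace bound follows from (6) and $\Delta\ge1$.

The difference between $Z_{k\ell}$ and $(H'D_{k\ell}H+W_{k\ell})/n^2$ consists of four terms.

- The error in (6) for $D_{k\ell}$ has $\ell_1$ norm $O(e_{k\ell}M/\sqrt N)$.
- In $Q_{k\ell}(H^+(H^+)'+P/n)$, the bracket is $I/n$ plus a matrix of rank at most $M$ and norm $O(\sqrt{M/N}/n)$. As $|Q_{k\ell}|\le2e_{k\ell}$, this term has $\ell_1$ norm $O(e_{k\ell}(1+M/\sqrt N))$.
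- The matrix $(P\tilde W_{k\ell}P-\tilde W_{k\ell})/n^2$ has rank at most $2M$, hence $\ell_1$ norm $O(\sqrt M\|\tilde W_{k\ell}\|/n)$.
- For $k=\ell$, the shift $t_kI/n^2$ has $\ell_1$ norm $t_k/n$.

Since $M/\sqrt N=\sigma\theta e^{-\theta^2/2}=o(\sigma)$, these terms sum to $o(\sigma\Delta)$. ∎

*Proof of Theorem 1.* Suppose $\tau>\Phi(0)$. Lemma 5 with $Q=(1-\epsilon)S$, for a small fixed $\epsilon>0$, gives a feasible matrix with both smaller trace and smaller $\ell_1$ norm than $X$. Hence $\mathcal I=\emptyset$.

Suppose $\tau<\Phi(0)$. Fix $\nu\ge0$, put $\mu=\nu\sigma$, and let $Q$ attain the minimum in (1). Note that $f_\mu(X)=\sigma(\tau+\nu+o(1))$.

**Case 1: $\nu>\nu_*$.** Here $\Phi(\nu)<\tau$. Lemma 5 gives a feasible $Z$ with $f_\mu(Z)\le\sigma(\Phi(\nu)+\nu+o(1))<f_\mu(X)$, so recovery fails.

**Case 2: $0\le\nu<\nu_*$.** Here $\Phi(\nu)>\tau$. Let $\hat e_{k\ell}>0$ be the square roots in (1), and take $Y$ as in (3) with
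$$
c_{k\ell}=\sigma(S_{k\ell}-Q_{k\ell})/\hat e_{k\ell},\qquad w_{k\ell}=\sigma/\hat e_{k\ell}.
$$
The gradient of the objective in (1) at $Q$ is $\nu I-c/\sigma$. Optimality over the positive semidefinite cone gives $c\preceq\mu I$ and $\operatorname{Tr}(cQ)=\mu\operatorname{Tr}Q$. By Lemma 3,
$$
x'Yx=\operatorname{Tr}(cQ)+\sigma\sum_{k,\ell}\hat e_{k\ell}+o(\sigma)=\sigma(\Phi(\nu)+\nu+o(1)). \tag{7}
$$

Fix $k,\ell$ and $p\notin U$, and condition on the columns $a_q$ with $q\in U\cup\{p\}$. The regular entries in row $p$ of $Y_{k\ell}$ are then $vg_q$, with $g_q$ independent standard Gaussians. The bracket in (3) has second moment $(1+o(1))\sigma^2$, so F1 gives $v=(1+o(1))/\theta$, uniformly in $k,\ell,p$. Moreover,
$$
\mathbb E(|g|-\theta)_+^2=\int_0^\infty2ue^{-(\theta+u)^2}du\le\frac{e^{-\theta^2}}{2\theta^2}=\frac{\sigma^2}{2N}.
$$
The Euclidean norm of the vector $((|g_q|-\theta)_+)_q$ is a 1-Lipschitz function with mean at most $\sigma$. By F2 it is w.h.p. at most $2\sigma$ for all $k,\ell,p$.

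Split $|g_q|\le\theta+(|g_q|-\theta)_+$. Since $\beta=O(1/\sigma)$ for fixed $L$ and $\theta\to\infty$, every $h\in V$ satisfies
$$
\|Y^\flat h\|_\infty\le(1+o(1))\|h\|_1+O(\sigma/\theta)\|h\|_2\le(1+o(1))\|h\|_1 .
$$
Apply this to the columns of $C\in\mathcal C$. Lemma 3 and $c\preceq\mu I$ yield
$$\operatorname{Tr}(YC)\le\mu\operatorname{Tr}C+(1+o(1))\|C\|_1 .$$
Choose $0<t_0<1$ with $t_0(\Phi(\nu)+\nu)>\tau+\nu$. By (7) and Lemma 3, $t_0Y$ satisfies C1–C3 for any fixed $t\in(t_0,1)$. Lemma 2 gives recovery.

Thus w.h.p. recovery holds at $\nu=0$ and at any fixed $\nu<\nu_*$, and fails at any fixed $\nu>\nu_*$. Since $\mathcal I$ is an interval, the theorem follows. ∎

**Remark 1.** For asymptotically orthogonal signals of equal norm, $S=I/L$. Averaging over permutations and diagonal unitary matrices shows that $Q$ in (1) can be taken scalar. This gives $\Phi(\nu)=L-1+\sqrt{1-\nu^2}$ for $\nu\le1/\sqrt2$, and $\Phi(\nu)=L-1+\sqrt2-\nu$ otherwise. With $u=L(1-\lim\kappa/\sigma)>0$,
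$$
\nu_*=\begin{cases}\sqrt{u(2-u)},&u\le1-1/\sqrt2,\\ u+\sqrt2-1,&u\ge1-1/\sqrt2.\end{cases}
$$
A larger fixed $L$ therefore widens the range of $\lambda$, while the threshold stays at $M\sim\kappa^2\log(N/\kappa^2)$.

## III. Results for a Large Number of Input Signals

We now let $L$ exceed $N/M$. In addition to (A), assume
$$
M^{1+\delta}\le N\le LM^{1-\delta},\qquad \max_k|Ls_k^2-1|\to0,\qquad \max_{k\ne\ell}\frac{|\Gamma_{k\ell}|}{s_ks_\ell}=\tilde O(M^{-1/2}). \tag{B}
$$

**Theorem 2.** *Assume* (A) *and* (B)*, and let $\kappa/\sqrt M\to\tau\in(0,\infty)$.*

1. *If $\tau>\sqrt\pi/2$, then w.h.p. $\mathcal I$ is empty.*
2. *If $\tau<\sqrt\pi/2$, then w.h.p. $\mathcal I$ is nonempty and*
$$
\lambda_{\rm low}=\frac{1+o(1)}{(\sqrt\pi/2-\tau)L\sqrt M},\qquad \frac{M^{-o(1)}}{\sqrt{LN}}\le\lambda_{\rm up}\le\frac{M^{o(1)}}{\sqrt{LN}} .
$$

One more lemma is needed. Put $\hat y_{ik}=y_{ik}/s_k$ and $\hat\Gamma_{k\ell}=\Gamma_{k\ell}/(s_ks_\ell)$. Let $G$ be the Hermitian $Ln\times Ln$ matrix with blocks
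$$
G_{k\ell}=M^{-1/2}H'\operatorname{Diag}(\hat y_{ik}\overline{\hat y_{i\ell}})_i\,H .
$$
For $k\ne\ell$ and $p\ne q$, its entry is $v_{kp\ell}\,u_{kp\ell}'a_q$. Here $v_{kp\ell}>0$ and the unit vector $u_{kp\ell}$ depend only on the columns indexed by $U\cup\{p\}$. For a function $\varphi$, let $\varphi[G]$ have entries $\varphi(u_{kp\ell}'a_q)$ at these positions and zero elsewhere.

By Wick's formula, the inner product of $v_{kp\ell}u_{kp\ell}$ and $v_{\tilde k\tilde p\tilde\ell}u_{\tilde k\tilde p\tilde\ell}$ has mean
$$\mathbf 1_{p=\tilde p}\,\big(\hat\Gamma_{k\ell}\hat\Gamma_{\tilde\ell\tilde k}+\hat\Gamma_{k\tilde k}\hat\Gamma_{\tilde\ell\ell}\big).$$
Hence F1 and (B) show that, w.h.p. and uniformly:

- $v_{kp\ell}=1+\tilde O(M^{-1/2})$;
- distinct vectors $u_{kp\ell}$ have inner products $\tilde O(M^{-1/2})$;
- the off-diagonal entries of $G$ are $\tilde O(1)$, and its diagonal entries are $O(\sqrt M)$.

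Since $L\ge M^{2\delta}$, positions with $k=\ell$ or $p=q$ contribute $o(L^2n^2)$ to $\|G\|_1$. For a fixed Lipschitz $\varphi$, apply F2 conditionally to each sum over $q$. With $\mathrm{id}(z)=z$, we obtain w.h.p.
$$
\|G-\mathrm{id}[G]\|_1=o(L^2n^2),\qquad \|\varphi[G]\|_1=(\mathbb E|\varphi(g)|+o(1))L^2n^2. \tag{8}
$$

**Lemma 6.** *Let $\psi$ be a fixed admissible Lipschitz function and $B=\psi[G]$. W.h.p. the diagonal entries of $BB'$ are $\tilde O(LN)$ and its other entries are $\tilde O(\sqrt{LN})$.*

*Proof of Lemma 6.* The first claim follows from $|\psi(z)|\lesssim|z|$. For $(k,p)\ne(\tilde k,\tilde p)$, the corresponding entry is
$$
F=\sum_{q\notin U\cup\{p,\tilde p\}}\ \sum_{\ell\notin\{k,\tilde k\}}\psi(u_{kp\ell}'a_q)\,\overline{\psi(u_{\tilde k\tilde p\ell}'a_q)} .
$$
Condition on the columns indexed by $U\cup\{p,\tilde p\}$. This fixes the at most $2L$ unit vectors in the sum. We may assume that their pairwise inner products are $\tilde O(M^{-1/2})$, so their Gram matrix has norm at most 2 by (A).

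By (4), $|\mathbb EF|=\tilde O(LNM^{-3/2})=\tilde O(\sqrt{LN})$, because $LN\le M^2$. The Gram bound and the Lipschitz property give
$$
\|\nabla F\|_2^2\lesssim\sum_{q,\ell}\big(|u_{kp\ell}'a_q|^2+|u_{\tilde k\tilde p\ell}'a_q|^2\big).
$$
By F2, $\|F-\mathbb EF\|_{L^r}\lesssim r\sqrt{LN}$. Taking $r$ of order $\log N$ and a union bound completes the proof. ∎

*Proof of Theorem 2.* By (B), $\|X\|_1=(\tau+o(1))L\sqrt M$. Fix $0<\epsilon<\delta/2$ and put $\omega=M^\epsilon\sqrt{LN}$, so that $\omega=o(L\sqrt M)$. By (6),
$$
\sum_{k,\ell}\big\|Z^0_{k\ell}-s_ks_\ell\sqrt M\,G_{k\ell}/n^2\big\|_1=o(L\sqrt M). \tag{9}
$$

**Case 1: large $\mu$.** Since $\mathbb E|g|=\sqrt\pi/2$, (8) and (9) give $\|Z^0\|_1=(\sqrt\pi/2+o(1))L\sqrt M$, while $\operatorname{Tr}Z^0=o(1)$. If $\tau>\sqrt\pi/2$, then $Z^0$ improves on $X$ in both terms, which proves part 1. If $\tau<\sqrt\pi/2$, as we assume from now on, recovery fails for $\mu\ge(\sqrt\pi/2-\tau+\epsilon)L\sqrt M$.

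**Case 2: intermediate $\mu$.** Fix $\gamma\in(\tau,\sqrt\pi/2)$. For small $\iota>0$, a positive multiple $\chi$ of $z/\sqrt{|z|^2+\iota}$ satisfies $\sup|\chi|<1$ and $\mathbb E\chi(g)\bar g=\gamma$. Then $\psi=\gamma\,\mathrm{id}-\chi$ is admissible and Lipschitz. Let $B=\psi[G]$.

In (3) take $w_{k\ell}=\gamma\sqrt M/(s_ks_\ell)$ and $c_{k\ell}=w_{k\ell}\Gamma_{k\ell}$ for $k\ne\ell$, with zero diagonals. Then $\|c\|=\tilde O(L)=o(\omega)$, and Lemma 3 gives $x'Yx=(\gamma+o(1))L\sqrt M$.

The matrix $Y^\flat$ equals $\gamma G$ at regular positions with $k\ne\ell$ and vanishes elsewhere. Thus every entry of $Y^\flat-B$ has modulus at most $\sup|\chi|+o(1)$. From $(\omega I-B)(\omega I-B)'\succeq0$ and Lemma 6, every $C\succeq0$ satisfies
$$
\operatorname{Re}\operatorname{Tr}(BC)\le\frac\omega2\operatorname{Tr}C+\frac{\operatorname{Tr}(BB'C)}{2\omega}\le\Big(\frac12+o(1)\Big)\omega\operatorname{Tr}C+o(\|C\|_1).
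$$
By Lemma 3, C2 and C3 hold with a fixed $t<1$ for all $\mu\ge\omega$. Lemma 2 therefore gives recovery for
$$\omega\le\mu\le(\gamma-\tau-o(1))L\sqrt M .$$

**Case 3: small $\mu$.** Let $\varphi$ be the multiple of $(z/|z|)(|z|-2/\tau)_+$ with $\mathbb E\varphi(g)\bar g=1$. Then $\mathbb E|\varphi(g)|\le\tau/2$, and $\psi=\varphi-\mathrm{id}$ is admissible and Lipschitz. With $B=\psi[G]$, define
$$
T=\frac{(\omega I+B)(\omega I+B)'}{2\omega}=\frac\omega2I+\frac{B+B'}2+\frac{BB'}{2\omega},\qquad Z_{k\ell}=Z^0_{k\ell}+\frac{s_ks_\ell\sqrt M}{n^2}PT_{k\ell}P .
$$
The matrix $Z$ is feasible because $T\succeq0$. As $G$ is Hermitian, (8) gives
$$\|G+(B+B')/2\|_1\le(\tau/2+o(1))L^2n^2 .$$

Put $\hat P=I\otimes P$, so that $I-\hat P$ is a projection of rank $LM$. Lemma 6 gives $\|B'B\|_F=\|BB'\|_F=\tilde O((LN)^{3/2})$. Consequently,
$$
\|\hat PB\hat P-B\|_F\le2(LM)^{1/4}\|BB'\|_F^{1/2}=\tilde O\big(LN(M/N)^{1/4}\big)=o(LN),
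$$
$$
\|\hat PBB'\hat P\|_F/\omega=o(LN),\qquad \omega\|\hat P\|_1\le\omega Ln(1+\sqrt M)=o(L^2n^2).
$$
Since $\|\cdot\|_1\le Ln\|\cdot\|_F$, these estimates and (9) give $\|Z\|_1\le(\tau/2+o(1))L\sqrt M$.

Lemma 6 also gives $\operatorname{Tr}T\lesssim\omega Ln$, so $\operatorname{Tr}Z\lesssim\omega\sqrt M/N$. For $\mu\le M^{-2\epsilon}\sqrt{LN}$ we get $\mu\operatorname{Tr}Z=o(L\sqrt M)$. Hence $f_\mu(Z)<\|X\|_1$ and recovery fails.

Letting $\epsilon\to0$ and $\gamma\to\sqrt\pi/2$ in the three cases proves part 2. ∎

**Remark 2.** Take $L\sim N^{0.15}$ signals with disjoint supports of size $K\sim N^{0.45}$ and nonzero entries of equal modulus, so that $\kappa=K$. For any fixed $\epsilon\in(0,1)$, Theorem 2 shows that a suitable finite $\lambda$ recovers them from $M=(4/\pi+\epsilon)K^2$ sensors. Lemma 5 with $Q=\Gamma$ shows that $\lambda=\infty$ still fails at $M=0.1(1-\epsilon)K^2\log N$. Dropping the trace thus costs a factor of order at least $\log N$.

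## IV. Conclusions

The bounds on $\lambda$ that [4] obtains numerically have explicit asymptotic values for Gaussian sensors. For a fixed number $L\ge2$ of signals, the threshold is $M=\kappa^2\log(N/M)$ and the $\ell_1$ norm alone attains it. In this regime, this proves the conclusion that [4] draws from simulations, and it agrees with the saturation seen in [5]. For sufficiently many nearly orthogonal signals, the threshold is $M=(4/\pi)\kappa^2$, and reaching it requires the trace term.

Unlike the criterion of [4], these results are asymptotic and specific to the Gaussian model. They do not cover a single signal or a bounded ratio $N/M$, and Theorem 2 determines $\lambda_{\rm up}$ only up to a factor $M^{o(1)}$. The exact threshold for values of $L$ between the two theorems is left open.
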